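\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\SW}{\operatorname{SW}}
\newcommand{\opp}{\operatorname{opp}}
\newcommand{\plu}{\operatorname{plu}}
\newcommand{\bal}{\operatorname{bal}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\level}{\textsc{Level}}
\newcommand{\credit}{\textsc{Credit}}

\title{A Little Slack Goes a Long Way:\\Competitive Elicitation of Distortion and Fairness Guarantees\\with Next-Best Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

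\begin{document}
\maketitle

\begin{abstract}
How many next-best queries does it take to prove that a collective decision is good, compared with the shortest such proof in hindsight? Shah and Yu showed that this ratio is linear in the number $m$ of alternatives for computing Condorcet-consistent rules, and proposed studying distortion and fairness targets instead. We show that the dependence on $m$ disappears once the algorithm may miss the target by a factor $\sigma>1$. Our algorithms are deterministic, and both they and the benchmark pay for every voter's first choice. When the outcome is a lottery, the best ratio valid for all $m$ is exactly $\sigma/(\sigma-1)$ for unit-range utilitarian distortion and exactly $\sqrt\sigma/(\sqrt\sigma-1)$ for proportional fairness. It is within a factor of two of $\sigma/(\sigma-1)$ for unit-sum distortion, and it is $O((\sigma-1)^{-2})$ for metric distortion when $\sigma\le2$. For a single winner, we obtain ratios independent of $m$ for utilitarian distortion, and the exact ratio for every metric target of at least $3$. Committees are harder: competing with a locally stable committee of size $k$, using $t$ times the seats and $t+1$ times the quota, has optimal ratio $\Theta(k^{1/t})$.
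\end{abstract}

\section{Introduction}

A platform that chooses among thousands of proposals cannot ask its participants to rank them all. It can ask each of them for a favorite, then for the next best proposal, and so on, until it knows enough. How much is enough varies greatly between electorates. A good elicitation algorithm should therefore be judged on each instance against the fewest queries that would have sufficed there. The worst case of this comparison is its \emph{competitive ratio}.

Shah and Yu~\cite{SY26} brought this measure to voting, following work of Hosseini et al.~\cite{HMSS21} on matching. Their goal is to identify the winners of a given rule. With $m$ alternatives, they obtain ratio $2$ for plurality and $O(\sqrt m)$ for Borda count, and prove a lower bound of $\Omega(m)$ for all Condorcet-consistent rules.

Often, however, the rule is only a means of reaching an outcome with high welfare or a fair one. These aims are quantified by \emph{distortion}, in its utilitarian~\cite{PR06,BCH15} and metric~\cite{ABE18} forms, and by \emph{proportional fairness}~\cite{EKPS24}. The known tradeoffs between these measures and communication concern the worst instance. For example, top-$k$ ballots guarantee a single winner only metric distortion $\Theta(m/k)$~\cite{Kem20}, although many electorates admit far better guarantees after a few well-placed questions. Shah and Yu close their paper by proposing competitive analysis for distortion and fairness targets. An algorithm must then discover both a good outcome and the voters whose answers prove it good.

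\begin{quote}
\emph{Can an online algorithm certify nearly the best guarantee that any $B$ queries could certify, while making only $O(B)$ queries?}
\end{quote}

\subsection{Our Results}

We answer this question positively for the three standard distortion models and for proportional fairness. For a single winner in a metric space the constant depends on the target, and it must. An algorithm is \emph{$\rho$-competitive with slack $\sigma$} if, whenever some $B$ queries certify a guarantee $\alpha$, it certifies $\sigma\alpha$ within $\rho B$ queries. Algorithms choose their queries deterministically, and every certificate includes all first choices. Table~\ref{tab:results} lists the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\toprule
Objective & Outcome & Upper bound & Lower bound\\
\midrule
Unit-range distortion & lottery & $\sigma/(\sigma-1)$ & the same\\
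Proportional fairness & lottery & $\sqrt\sigma/(\sqrt\sigma-1)$ & the same\\
Unit-sum distortion & lottery & $2\sigma/(\sigma-1)$ & $\sigma/(\sigma-1)$\\
Metric distortion, $\sigma\le2$ & lottery & $O((\sigma-1)^{-2})$ & $\Omega((\sigma-1)^{-1})$\\
Unit-range distortion & single winner & $3\sigma/(\sigma-1)$ & $\sigma/(\sigma-1)$\\
Unit-sum distortion & single winner & $3\sigma/(\sigma-1)$ & ---\\
Metric distortion, target $\alpha\ge3$ & single winner & $\frac{(\alpha+1)(\sigma\alpha+1)}{2(\sigma-1)\alpha}$ & the same\\
\bottomrule
\end{tabular}
\caption{Competitive ratios with slack $\sigma>1$. Upper bounds hold for all numbers of voters and alternatives. Lower bounds take these numbers sufficiently large.}
\label{tab:results}
\end{table}

In Section~\ref{sec:warm}, we begin with a single winner in a metric space. Certifying the classical distortion of $3$ without slack has ratio $\Omega(m)$. With slack, eliciting the rankings level by level is exactly optimal for every target of at least $3$.

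In Section~\ref{sec:util}, we treat utilitarian distortion and proportional fairness. Here the algorithm queries each voter at a rate determined by her share of the current worst case. It needs neither the target nor the slack as input. For unit-range lotteries, for instance, $2B$ queries always bring it within a factor of $2$ of the best guarantee that $B$ queries can certify. We also show that slack is rarely needed for utilitarian and fairness lotteries. On every instance, the same algorithms are $O(1/\eta)$-competitive \emph{without slack} for all but an $\eta$ fraction of the targets in $[1,m]$, on a logarithmic scale.

In Section~\ref{sec:metriclot}, we turn to lotteries in a metric space, where the worst-case metrics can be very elongated. We show how to flatten them. As a consequence, further answers from a $p$ fraction of the voters improve the best certifiable distortion by at most $80\sqrt p$, regardless of $m$.

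In Section~\ref{sec:committee}, we show that constant slack does not suffice for committees. To compete with a certificate of local stability for $k$ seats, while using $t$ times the seats and $t+1$ times the quota, the optimal ratio is $\Theta(k^{1/t})$.

The lower bounds with slack are proved in the appendix.

\subsection{Related Work}

\paragraph{Competitive analysis.} Our query model and benchmark come from~\cite{HMSS21,SY26}. Related benchmarks appear in top-$k$ aggregation~\cite{FLN03} and in the priced information model~\cite{CFG02}. In the latter, Cicalese and Laber~\cite{CL08} pay for variables at rates given by a fractional cover of the remaining certificates. Our algorithmic template is their scheme with voters in place of variables. Our contribution is to show that distortion and fairness admit covers of constant size, and to determine that size. Choosing questions from the current worst case is also the idea behind minimax-regret elicitation~\cite{LB11}, where it serves as a heuristic.

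\paragraph{Distortion with limited information.} Worst-case tradeoffs are known for bits of communication~\cite{MPSW19,MSW20}, truncated or missing ballots~\cite{Kem20,AFP22,BHLS22,SZ26}, and value queries~\cite{AFV26}. There is also work on querying voters to find proportional committees~\cite{HKP26}. The best outcome for a \emph{given} profile can be found by linear or convex programming~\cite{BCH15,GKM17,EKPS24}. We are not aware of an earlier bound, for any of our objectives, that compares adaptive elicitation with the shortest certificate of each instance. Our metric arguments use the biased metrics of Charikar and Ramakrishnan~\cite{CR22}.

\section{Model}\label{sec:model}

\paragraph{Instances and transcripts.} An instance $I$ has a set $V$ of $n$ voters, each with a strict ranking of a set $A$ of $m\ge2$ alternatives. A \emph{next-best query} makes a voter reveal her best unrevealed alternative. A \emph{transcript} $T$ consists of a nonempty prefix of every ranking. We write $d_v(T)$ for the length, or \emph{depth}, of voter $v$'s prefix, and $|T|=\sum_v d_v(T)$. Voter $v$ is \emph{open} if $d_v(T)<m$.

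If $T'$ extends $T$, then $\Delta(T,T')$ is the set of voters whose prefix is longer in $T'$. For two transcripts of one instance, $T\vee T^*$ takes the longer prefix of each voter.

We write $c\succeq_v c'$ if $c=c'$, or if $v$ has revealed $c$ and did not reveal $c'$ before it. This partial order records what $v$ is \emph{known} to prefer under $T$. Let $U_v(a)=\{c:c\succeq_v a\}$.

\paragraph{Objectives.} A \emph{lottery} $x$ is a distribution on $A$, and a single winner is a lottery supported on one alternative. Costs and utilities extend linearly to lotteries.
\begin{itemize}
\item \emph{Metric distortion.} A pseudometric $\delta$ on $V\cup A$ is consistent with $T$ if $c\succeq_v c'$ implies $\delta(v,c)\le\delta(v,c')$. Let $\SC(c)=\frac1n\sum_v\delta(v,c)$. The distortion of $x$ under $T$ is the least $\alpha$ such that $\SC(x)\le\alpha\SC(a)$ for all $a$ and all consistent $\delta$.
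\item \emph{Utilitarian distortion.} Utilities $u_v:A\to\mathbb R_{\ge0}$ are consistent with $T$ if $c\succeq_v c'$ implies $u_v(c)\ge u_v(c')$. As in~\cite{EKPS24}, they are \emph{unit-sum} if $\sum_c u_v(c)=1$ and \emph{unit-range} if $\max_c u_v(c)=1$. Let $\SW(c,u)=\sum_v u_v(c)$. The distortion of $x$ is the least $\alpha$ such that $\SW(a,u)\le\alpha\SW(x,u)$ for all $a$ and all consistent $u$ in the given class.
\item \emph{Proportional fairness.} This is the supremum of $\frac1n\sum_v u_v(a)/u_v(x)$ over $a$ and consistent nonzero utilities. We have $u_v(x)\ge u_v(a)\,x(U_v(a))$, with equality for the indicator of $U_v(a)$. So it equals
\[
\max_{a\in A}F_a(x),\qquad\text{where}\quad F_a(x)=\frac1n\sum_v\frac1{x(U_v(a))}.
\]
\end{itemize}
Fix an objective and a type of outcome, either lotteries or single winners. Let $\val(T)\ge1$ be the best value of any such outcome under $T$. Extending $T$ cannot increase $\val(T)$.

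\paragraph{Competitive ratio.} A target $\alpha$ is \emph{attainable} on $I$ if some transcript has $\val(T)\le\alpha$. The least size of such a transcript is $\opt_\alpha(I)$. An algorithm first asks for all favorites, and then chooses each query deterministically from the earlier answers. Let $\cost_\beta(I)$ be the number of queries it makes until its transcript has value at most $\beta$. It is \emph{$\rho$-competitive with slack $\sigma$} if
\[
\cost_{\sigma\alpha}(I)\le\rho\cdot\opt_\alpha(I)\qquad\text{for all $I$ and all attainable $\alpha$.}
\]
If the benchmark may skip voters altogether, our bounds with slack still hold with an additive $n$, by Lemma~\ref{lem:credit}. Our lower bounds hold even for algorithms that are told $\alpha$.

\section{Warm Up: A Single Winner in a Metric Space}\label{sec:warm}

Call $z\in\mathbb R_{\ge0}^A$ \emph{grounded} if some coordinate is zero. Given $T$, define
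\[
\ell_v(c,z)=\min_{c':\,c\succeq_v c'}z(c'),\qquad r_v(z)=\max_{c\in A}\bigl(z(c)-\ell_v(c,z)\bigr),
\]
and let $L(c,z)$ and $R(z)$ be their averages over the voters. Both $\ell_v$ and $r_v$ lie in $[0,\max z]$, and
\begin{equation}\label{eq:basic}
z(c)\le L(c,z)+R(z).
\end{equation}
Truncating $z$ to $\min(z,\theta)$ truncates each $\ell_v$ at $\theta$ and increases no $r_v$. The next lemma is from~\cite{CR22} for complete rankings, and the same proof works for transcripts.

\begin{lemma}\label{lem:biased}
For $\lambda\ge0$, a lottery $x$ has metric distortion at most $1+2\lambda$ under $T$ if and only if $L(x,z)\le\lambda R(z)$ for every grounded $z$.
\end{lemma}
\begin{proof}
Given a consistent $\delta$ and an alternative $a$, put $z(c)=\delta(c,a)$. If $c\succeq_v c'$, then $\delta(v,c)\le\delta(v,c')\le\delta(v,a)+z(c')$. Hence $\delta(v,c)\le\delta(v,a)+\ell_v(c,z)$. Together with $z(c)\le\delta(v,c)+\delta(v,a)$, this gives $r_v(z)\le2\delta(v,a)$. So the condition implies $\SC(x)-\SC(a)\le L(x,z)\le2\lambda\SC(a)$.

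Conversely, given $z$ with $z(a)=0$, put $\delta(v,c)=r_v(z)/2+\ell_v(c,z)$. These distances respect $\succeq_v$, and
\[
\delta(v,c')+\delta(v',c')+\delta(v',c)\ge r_v(z)/2+r_{v'}(z)+\ell_{v'}(c,z)\ge r_v(z)/2+z(c)\ge\delta(v,c).
\]
Thus shortest paths extend them to a consistent pseudometric. In it, $\SC(a)=R(z)/2$ and $\SC(x)=R(z)/2+L(x,z)$.
\end{proof}

For a single winner $w$ of distortion $\alpha$ under $T$, let $\psi_T(w)=2/(\alpha+1)$. Truncating at $z(w)$ and rescaling shows that
\begin{equation}\label{eq:psi}
\psi_T(w)=\min_{z\in Z_w}\frac{R(z)}{R(z)+L(w,z)},\qquad Z_w=\{z\in[0,1]^A:\ z(w)=1,\ \min z=0\}.
\end{equation}
We will use two immediate consequences.
\begin{itemize}
\item[(F1)] If at most a fraction $f$ of the voters are known to prefer $w$ to some other alternative, then $\psi_T(w)\le f$. To see this, take $z$ to be the indicator of $w$.
\item[(F2)] If $z\in Z_w$ vanishes at $a$, and at least a fraction $f$ of the voters have $w\succeq_v a$, then the quotient in~\eqref{eq:psi} is at least $f$. These voters have $r_v=1$ and $\ell_v=0$.
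\end{itemize}

Distortion $3$ is attainable on every instance~\cite{GHS20}. An adaptation of the Condorcet adversary of~\cite{SY26} shows that certifying it exactly is expensive.

\begin{proposition}\label{prop:exact}
For single-winner metric distortion, every algorithm has $\cost_3(I)\ge\Omega(m)\cdot\opt_3(I)$ on some instance with $m$ alternatives.
\end{proposition}
\begin{proof}
Let $m\ge21$ and $D=\lfloor(m-1)/4\rfloor$. Fix $w$ and disjoint blocks $X_1,\dots,X_4\subseteq A\setminus\{w\}$ of size $D$. Take groups $G_1,\dots,G_4$ of sizes $q,q,q,q+1$, with $q$ large. For $i\le2$, voters in $G_i$ start with $w$ and then $X_i$. For $i\ge3$, they start with $X_i$ and rank $w$ last.

After $(q-1)D$ queries, at most $q-1$ voters have depth at least $D$. So each $c\ne w$ has been revealed by at most $2q<n/2$ voters, and only $2q$ voters prefer $w$ to anything. By (F1), the value exceeds $3$.

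Pick one voter of depth less than $D$ in each of $G_3$ and $G_4$, and move $w$ to position $D+1$ in their rankings. The run so far is unchanged. Now $n+2D$ queries reveal all favorites and these two occurrences of $w$. For every $a\ne w$ they exhibit $2q+1$ voters with $w\succeq_v a$, so by (F2) they certify distortion $3$. The ratio $(q-1)D/(4q+1+2D)$ tends to $D/4$.
\end{proof}

All our upper bounds use Algorithm~\ref{alg:credit}. Its input is a \emph{weight rule}, which assigns to each transcript $T$ a distribution $\omega^T$ on the voters. It can be stopped at any time, returning the best outcome for the current transcript. With uniform weights it elicits the rankings level by level, so following~\cite{SY26} we call that case $\level$.

\begin{algorithm}[ht]
\caption{$\credit$}\label{alg:credit}
\DontPrintSemicolon
Ask every voter for her favorite, and set $\bal_v\gets0$ for all $v$\;
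\While{some voter is open in the current transcript $T$}{
 $\omega\gets\omega^T$ conditioned on the open voters (uniform on them if they have no weight)\;
 $\bal\gets\bal+\tau\omega$, for the least $\tau\ge0$ that leaves some open voter $v$ with $\bal_v=1$\;
 Query one such voter $v$, and set $\bal_v\gets0$\;
}
\end{algorithm}

\begin{lemma}\label{lem:credit}
Let $T^*$ be a transcript of $I$, let $\mathcal G$ be a set of transcripts, and let $\rho\ge1$. Suppose that $\omega^T(\Delta(T,T\vee T^*))\ge1/\rho$ for every transcript $T\notin\mathcal G$ of $I$. Then $\credit$ reaches $\mathcal G$ within $n+\rho(|T^*|-n)\le\rho|T^*|$ queries.
\end{lemma}
\begin{proof}
Until $\mathcal G$ is reached, at least a $1/\rho$ share of the credit handed out goes to voters with $d_v(T)<d_v(T^*)$. These voters are open, so conditioning only raises their share. A voter receives at most one unit at each depth, so this share totals at most $\sum_v(d_v(T^*)-1)=|T^*|-n$. Each query after the first $n$ consumes one unit.
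\end{proof}

It therefore suffices to find weights under which \emph{further answers from a light set of voters cannot improve the value much}.

\begin{theorem}\label{thm:metricdet}
For single-winner metric distortion, every attainable $\alpha$ and every $\beta>\alpha$, $\level$ satisfies
\[
\cost_\beta(I)\le\frac{(\alpha+1)(\beta+1)}{2(\beta-\alpha)}\cdot\opt_\alpha(I).
\]
For $\alpha\ge3$, no algorithm achieves a smaller factor for all $n$ and $m$.
\end{theorem}
\begin{proof}
Let $T'$ extend $T$, and let $p=|\Delta(T,T')|/n$. For $z\in Z_w$, passing from $T$ to $T'$ raises $R$ by at most $p$ and lowers $L$ by at most $p$. Since $R+L\ge1$ by~\eqref{eq:basic}, equation~\eqref{eq:psi} gives $\psi_{T'}(w)\le\psi_T(w)+p$.

Let $T^*$ attain $\opt_\alpha$, and take $T'=T\vee T^*$. If $\val(T)>\beta$, it follows that $p\ge\frac2{\alpha+1}-\frac2{\beta+1}$. Now apply Lemma~\ref{lem:credit}. The lower bound is in Appendix~\ref{app:metricdet}.
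\end{proof}

\section{Utilitarian Distortion and Proportional Fairness}\label{sec:util}

In these models a few voters can account for most of an outcome's weakness, so we give them more weight.

\begin{lemma}\label{lem:weights}
For each objective below there is a weight rule such that, whenever $T'$ extends $T$ and $p=\omega^T(\Delta(T,T'))$,
\[
\frac{\val(T')}{\val(T)}\ge
\begin{cases}
1-p&\text{for unit-range lotteries,}\\
1-2p&\text{for unit-sum lotteries,}\\
(1-p)^2&\text{for proportionally fair lotteries,}\\
1-3p&\text{for single winners, unit-range or unit-sum.}
\end{cases}
\]
\end{lemma}
\begin{proof}
Write $\nu=\val(T)$, which is finite, and let $\nu'=\val(T')$ and $S=\Delta(T,T')$.

\emph{Utilitarian lotteries.} The profiles $u$ consistent with $T$ form a polytope. We claim there is a distribution over pairs $(u,a)$, with $u$ a vertex, such that
\begin{equation}\label{eq:saddle}
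\E\,\SW(c,u)\le G/\nu\quad\text{for all }c\in A,\qquad\text{where }G=\E\,\SW(a,u).
\end{equation}
Otherwise the minimax theorem gives a lottery $x$ with $\SW(a,u)<\nu\SW(x,u)$ for each of the finitely many pairs, contradicting the minimality of $\nu$. Some $c$ has positive expected welfare, so $G>0$. Let $g_v=\E\,u_v(a)/G$. These shares sum to $1$.

For unit-range utilities, take $\omega^T=g$. Obtain $u'$ from $u$ by giving each voter in $S$ utility $1$ for her favorite and $0$ elsewhere. Then $u'$ is consistent with $T'$, and $u'\le u$ pointwise. Thus $\E\,\SW(a,u')\ge(1-p)G$, while $\E\,\SW(x,u')\le G/\nu$ for every lottery $x$. Hence $\nu'\ge(1-p)\nu$.

For unit-sum utilities, take $\omega^T_v=(g_v+1/n)/2$. Obtain $u'$ by giving each voter in $S$ utility $1/m$ everywhere, which is again consistent with $T'$. Averaging~\eqref{eq:saddle} over $c$ gives $n/m\le G/\nu$. So every lottery $x$ has
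\[
\E\,\SW(x,u')\le G/\nu+|S|/m\le(1+|S|/n)\,G/\nu,
\]
while $\E\,\SW(a,u')\ge(1-g(S))G$. Hence $\nu'/\nu\ge(1-g(S))/(1+|S|/n)\ge1-2p$.

\emph{Proportional fairness.} Let $x$ be optimal under $T$, and let $U_v(a)$ refer to $T$. The functions $F_a$ are convex, and smooth near $x$. So there is a distribution over the alternatives $a$ with $F_a(x)=\nu$ for which $x$ minimizes $\E_aF_a$. Differentiating in the direction of any lottery $x'$ gives
\begin{equation}\label{eq:foc}
\E_a\frac1n\sum_v\frac{x'(U_v(a))}{x(U_v(a))^2}\le\nu.
\end{equation}
Take $\omega^T_v=\frac1{n\nu}\E_a[1/x(U_v(a))]$, and let $x'$ be optimal under $T'$. For $v\notin S$ the sets $U_v(a)$ are the same in both transcripts. By Cauchy--Schwarz and~\eqref{eq:foc},
\[
\bigl((1-p)\nu\bigr)^2=\Bigl(\E_a\frac1n\sum_{v\notin S}\frac1{x(U_v(a))}\Bigr)^2\le\Bigl(\E_a\frac1n\sum_{v\notin S}\frac1{x'(U_v(a))}\Bigr)\cdot\nu\le\nu'\nu.
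\]

\emph{Single winners.} Let $\gamma(s)=1$ for unit-range utilities and $\gamma(s)=1/s$ for unit-sum utilities. Splitting into level sets writes each consistent $u_v$ as a convex combination of the functions $\gamma(|U|)\mathbf 1_U$, where $U\ne\emptyset$ is upward closed under $\succeq_v$. So for $a\ne w$ and $\alpha\ge1$, the maximum of $u_v(a)-\alpha u_v(w)$ is
\begin{itemize}
\item $-(\alpha-1)\gamma(m)$ if $w$ is the favorite of $v$;
\item $0$ if it is not, but $w\succeq_v a$;
\item $\gamma(|U_v(a)|)$ otherwise.
\end{itemize}
Let $\plu(w)$ count the voters whose favorite is $w$. The distortion of $w$ is infinite if $\plu(w)=0$, and otherwise equals
\[
1+\frac{M(w)}{\gamma(m)\plu(w)},\qquad M(w)=\max_{a\ne w}M(w,a),\qquad M(w,a)=\sum_{v:\,w\not\succeq_v a}\gamma(|U_v(a)|).
\]
It suffices to ensure that every $M(w)$ retains at least a $1-3p$ fraction of its value under $T'$.

Let $e_v=\gamma(d_v(T)+1)$ and $e(S)=\sum_{v\in S}e_v$. The term of $v$ in $M(w,a)$ can change only if she has revealed neither $w$ nor $a$, and in that case it equals $e_v$. So $M(w)$ falls by at most $e(S)$. For $w\ne w'$, each voter contributes at least $e_v$ to $M(w,w')$ or to $M(w',w)$. Hence all alternatives other than a minimizer $w_0$ of $M$ have $M(w)\ge e(V)/2$.

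If $M(w_0)=0$, then $\nu=1$ and there is nothing to prove. Otherwise fix $a_0$ with $M(w_0,a_0)=M(w_0)$, and let $g_v$ be voter $v$'s share of this sum. Take $\omega^T_v=\frac23e_v/e(V)+\frac13g_v$. The relative loss in $M(w)$ is at most $2e(S)/e(V)\le3p$ for $w\ne w_0$, and at most $g(S)\le3p$ for $w_0$.
\end{proof}

\begin{theorem}\label{thm:main}
With the weights of Lemma~\ref{lem:weights}, $\credit$ is $\rho$-competitive with slack $\sigma$ for all $\sigma>1$ simultaneously, where
\begin{itemize}
\item $\rho=\sigma/(\sigma-1)$ for unit-range lotteries;
\item $\rho=2\sigma/(\sigma-1)$ for unit-sum lotteries;
\item $\rho=\sqrt\sigma/(\sqrt\sigma-1)$ for proportionally fair lotteries;
\item $\rho=3\sigma/(\sigma-1)$ for single winners, unit-range or unit-sum.
\end{itemize}
\end{theorem}
\begin{proof}
Let $T^*$ attain $\opt_\alpha$. If $\val(T)>\sigma\alpha$, then $\val(T\vee T^*)/\val(T)<1/\sigma$. In each case Lemma~\ref{lem:weights} forces $\omega^T(\Delta(T,T\vee T^*))\ge1/\rho$, and Lemma~\ref{lem:credit} applies.
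\end{proof}

The single-winner weights are explicit, and the fairness weights come from the convex program $\min_x\max_aF_a(x)$. For utilitarian lotteries, one linear program of polynomial size per query suffices. It maximizes $\sum_a\SW(a,u^a)$ subject to $\sum_a\SW(c,u^a)\le1$ for all $c$, where each $u^a$ is a nonnegative multiple of a consistent profile.

The first and third ratios in Theorem~\ref{thm:main} are the best possible.

\begin{theorem}\label{thm:lower}
Fix $\sigma>1$, and suppose an algorithm is $\rho$-competitive with slack $\sigma$ for all $n$ and $m$. Then $\rho\ge\sigma/(\sigma-1)$ for unit-range lotteries, unit-sum lotteries and unit-range single winners, and $\rho\ge\sqrt\sigma/(\sqrt\sigma-1)$ for proportionally fair lotteries.
\end{theorem}

\subsection{Most Targets Need No Slack}

Theorem~\ref{thm:lower} rules out a constant ratio at $\sigma=1$. However, slack matters only near targets at which $\opt_\alpha$ changes quickly, and one instance cannot have many of these.

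Consider the three lottery objectives of this section. The uniform lottery has value at most $m$, so the relevant targets lie in $[1,m]$. Every target above $O(\sqrt m)$ is attainable for distortion, and every target above $O(\log m)$ is attainable for fairness~\cite{EKPS24}. For an unattainable target, set $\cost_\alpha=\opt_\alpha=nm$.

\begin{corollary}\label{cor:most}
Let $\kappa=1$ for unit-range lotteries, and $\kappa=2$ for unit-sum and proportionally fair lotteries. Fix any instance, draw $\ln\alpha$ uniformly from $[0,\ln m]$, and let $Q=\cost_\alpha/\opt_\alpha$ for the algorithm of Theorem~\ref{thm:main}. Then the geometric mean of $Q$ is at most $4\kappa$, and $\Pr[Q>6\kappa/\eta]\le\eta$ for all $\eta\in(0,1]$.
\end{corollary}
\begin{proof}
The function $\phi(y)=\ln\opt_{e^y}$ is nonincreasing, with values in $[\ln n,\ln n+\ln m]$. So the gap $\Gamma=\phi(\ln\alpha-\eta)-\phi(\ln\alpha)$ is nonnegative, and
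\[
\E\,\Gamma=\frac1{\ln m}\Bigl(\int_{-\eta}^0\phi-\int_{\ln m-\eta}^{\ln m}\phi\Bigr)\le\eta.
\]
Theorem~\ref{thm:main} with $\sigma=e^\eta$ gives $Q\le\kappa e^\Gamma/(1-e^{-\eta})$. This also holds when $\alpha/\sigma$ is unattainable, since the cost never exceeds $nm$. Taking $\eta=\ln2$ gives $\E\ln Q\le\ln(4\kappa)$. For the tail bound, Markov's inequality gives $\Gamma\le1$ with probability at least $1-\eta$, and then $Q\le2e\kappa/\eta$.
\end{proof}

\section{Lotteries in a Metric Space}\label{sec:metriclot}

The proof of Theorem~\ref{thm:metricdet} truncated the worst-case metric at the winner, which limited the influence of each voter. A lottery offers no such place to truncate. It may put a little probability on an alternative that is extremely far away, and then a few voters can change its distortion greatly. We show that they still cannot change the distortion of the \emph{best} lottery by much.

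In this section, let $\lambda(T)=(\val(T)-1)/2$. Then $\lambda(T)\le1$, as witnessed by random dictatorship~\cite{AP17}. Indeed, if $c$ is the favorite of $v$ and $z$ is grounded, then
\begin{equation}\label{eq:rd}
L(c,z)\le z(c)\le r_v(z).
\end{equation}

An \emph{$(l,r)$-obstacle} for $T$ is a finite list of grounded vectors $z^j$ with
\[
\sum_jL(c,z^j)\ge l\quad\text{for all }c\in A,\qquad\sum_jR(z^j)\le r.
\]
Its \emph{height} is $\sum_j\max z^j$. By Lemma~\ref{lem:biased}, such an obstacle with $r>0$ proves that $\lambda(T)\ge l/r$.

Conversely, a $(\lambda,1)$-obstacle exists whenever $0<\lambda<\lambda(T)$. Each lottery has $L(x,z)>\lambda R(z)$ for some grounded $z$, and by compactness finitely many $z$ suffice. The minimax theorem gives multiples $z^j$ of these with $\sum_jL(c,z^j)>\lambda\sum_jR(z^j)$ for all $c$, and we rescale.

\begin{lemma}[Flattening]\label{lem:flat}
If $T$ has a $(\lambda,1)$-obstacle with $0<\lambda\le1$, then for every $K\ge1$ it has a $(\lambda-22/K,\,1+18/K)$-obstacle of height at most $2K+6$.
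\end{lemma}
\begin{proof}
Among the $(\lambda,1)$-obstacles with a given number of vectors, compactness gives one of minimum height. Discard its zero vectors. Let $h_j=\max z^j$ and $H=\sum_jh_j$. We may assume $H>K$.

\emph{Step 1: peaks.} For each $j$, some alternative $c_j$ has both $z^j(c_j)=h_j$ and $\sum_iL(c_j,z^i)=\lambda$. Otherwise we could truncate $z^j$ slightly below $h_j$. This lowers the height, does not increase $R$, and affects $L(c,z^j)$ only for alternatives whose constraints are slack. By~\eqref{eq:basic},
\begin{equation}\label{eq:peak}
\sum_iz^i(c_j)\le\lambda+1\le2\qquad\text{for every }j.
\end{equation}
Summing over the distinct alternatives among the $c_j$ gives $H\le2m$, and so $1/m\le2/K$.

\emph{Step 2: few voters have revealed most peaks.} Let the random alternative $C$ equal $c_j$ with probability $h_j/H$, and let $b_j=\E\,z^j(C)>0$. By~\eqref{eq:peak}, $\sum_jb_j\le2$. Call a voter \emph{heavy} if she has revealed $C$ with probability more than $1/2$, and \emph{light} otherwise.

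For any voter, $r_v(z^j)\ge h_j\Pr[c_j\succeq_vC]-b_j$. With $C'$ an independent copy of $C$, this gives
\[
\sum_jr_v(z^j)+2\ge H\cdot\Pr[C'\succeq_vC].
\]
Two alternatives are comparable under $\succeq_v$ as soon as one of them is revealed. So for a heavy voter the last probability is at least $3/8$, by symmetry. The left side averages at most $3$ over all voters. Hence the fraction of heavy voters is at most $8/H\le8/K$.

For each $j$, a light voter $v$ has an unrevealed alternative whose $z^j$-value is at most $2b_j$. So every $c$ that she has revealed satisfies
\begin{equation}\label{eq:light}
\ell_v(c,z^j)\le2b_j\qquad\text{and}\qquad z^j(c)\le r_v(z^j)+2b_j.
\end{equation}

\emph{Step 3: cut off the tops and merge them.} For $\theta\in[2,K+2]$, define
\[
\hat z^j=\min(z^j,\theta b_j),\qquad Y=\sum_j(z^j-\theta b_j)^+,\qquad y=\min(Y,2).
\]
Let $y^a$ be $y$ with coordinate $a$ set to zero. The new list consists of all the $\hat z^j$ and the $m$ vectors $y^a/m$. These vectors are grounded, and the height is at most $2(K+2)+2$.

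\emph{Step 4: the total of $R$.} Let $s_{vj}$ be the largest $z^j$-value of an alternative revealed by $v$. For any nonnegative vector, $r_v$ is at most its largest value on her revealed alternatives. So the vectors $y^a/m$ together contribute at most
\[
\min\Bigl(2,\ \sum_j(s_{vj}-\theta b_j)^+\Bigr)
\]
to her total. In particular, the total of a heavy voter grows by at most $2$.

For a light voter, consider $r_v(\hat z^j)+(s_{vj}-\theta b_j)^+$. If $s_{vj}\le\theta b_j$, this is at most $r_v(z^j)$. Otherwise it is at most $s_{vj}\le r_v(z^j)+2b_j$. By~\eqref{eq:light}, the second case requires $(\theta-2)b_j<r_v(z^j)$. For uniformly random $\theta$, this has probability at most $r_v(z^j)/(Kb_j)$. So her total grows in expectation by a factor of at most $1+2/K$. We may thus fix $\theta$ for which the new total of $R$ is at most $1+2/K+16/K$.

\emph{Step 5: the totals of $L$.} Fix $c$. If $Y(c)>2$, the $c$-coordinates of the new vectors sum to at least $2(1-1/m)\ge2-4/K$. By~\eqref{eq:basic} and Step 4, the new total of $L(c,\cdot)$ is at least $1-22/K\ge\lambda-22/K$.

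If $Y(c)\le2$, we bound the loss in each voter's total of $\ell_v(c,\cdot)$.
\begin{itemize}
\item A voter who has not revealed $c$ has $\ell_v(c,z)=z(c)$ for all $z$. She loses $Y(c)$ and regains $(1-1/m)Y(c)$, a net loss of at most $4/K$.
\item A light voter who has revealed $c$ loses nothing, by~\eqref{eq:light} and $\theta\ge2$.
\item A heavy voter who has revealed $c$ loses at most $Y(c)\le2$.
\end{itemize}
The average loss is at most $4/K+16/K$.
\end{proof}

\begin{theorem}\label{thm:metriclot}
Consider the metric distortion of lotteries. If $T'$ extends $T$ and $|\Delta(T,T')|=pn$, then
\[
\val(T)\le\val(T')+80\sqrt p.
\]
Consequently, $\level$ is $(80/(\sigma-1))^2$-competitive with slack $\sigma$ for all $\sigma\in(1,2]$. No algorithm achieves a ratio below $\sigma/(3(\sigma-1))$ for all $n$ and $m$.
\end{theorem}
\begin{proof}
Assume $p>0$ and $\lambda(T)>0$. Take any $0<\lambda<\lambda(T)$, and apply Lemma~\ref{lem:flat} with $K=3/\sqrt p$. Passing to $T'$ changes each total of $L$ or $R$ by at most $p$ times the height. Therefore
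\[
\lambda(T')\ge\frac{\lambda-22/K-p(2K+6)}{1+18/K+p(2K+6)}.
\]
Since $\lambda\le1$ and $\lambda(T')\ge0$, this implies $\lambda(T')\ge\lambda-40/K-p(4K+12)\ge\lambda-40\sqrt p$. Letting $\lambda\to\lambda(T)$ proves the first claim.

If $\val(T)>\sigma\alpha$ and $\val(T\vee T^*)\le\alpha$, the two values differ by more than $\sigma-1$. So $p\ge((\sigma-1)/80)^2$, and Lemma~\ref{lem:credit} applies. The lower bound is in Appendix~\ref{app:metriclot}.
\end{proof}

\paragraph{Open Question.} For metric lotteries, how does the optimal ratio grow as $\sigma\to1$? It lies between $\Omega((\sigma-1)^{-1})$ and $O((\sigma-1)^{-2})$.

\section{Committees}\label{sec:committee}

Local stability~\cite{AEF17} is a counterpart of justified representation for ranked ballots. It requires that no $n/k$ voters prefer one outsider to every member of a committee with $k$ seats. Under $T$, voter $v$ \emph{may oppose} $W\subseteq A$ in favor of $a$ if no $c\in W$ has $c\succeq_va$. Let $\opp_T(W)$ be the largest fraction of voters who may oppose $W$ in favor of a single alternative.

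Call $T$ a \emph{certificate} if $\opp_T(W)<1/k$ for some $W$ with $|W|\le k$. Call it a \emph{$t$-relaxed certificate} if $\opp_T(W)<(t+1)/k$ for some $W$ with $|W|\le tk$. Locally stable committees need not exist, so we consider instances that have a certificate.

\begin{theorem}\label{thm:committee}
For all integers $k,t\ge1$, some algorithm finds a $t$-relaxed certificate using at most $k^{1/t}$ times as many queries as the shortest certificate. No algorithm achieves a factor below $\max\{1,\ k^{1/t}/(4e)-1\}$ for all $n$ and $m$.
\end{theorem}
\begin{proof}
Suppose $T$ is not a $t$-relaxed certificate. Consider the sets $\Delta(T,T')$, where $T'$ ranges over all certificates extending $T$ on any instance consistent with $T$. By Lemma~\ref{lem:credit}, it suffices to find a distribution $\omega^T$ giving each of these sets weight at least $k^{-1/t}$.

If there is none, the minimax theorem gives a random such set that contains each voter with probability less than $k^{-1/t}$. The intersection of $t$ independent copies has expected size less than $n/k$. Fix copies $S_1,\dots,S_t$ whose intersection is this small, along with their certificates $T_j$ and committees $W_j$. Let $W=\bigcup_jW_j$.

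Suppose $v$ may oppose $W$ in favor of $a$ under $T$. Either she lies in every $S_j$, or for some $j$ her prefix is the same in $T_j$. In the second case she may oppose $W_j$ in favor of $a$ under $T_j$. So there are fewer than $n/k+tn/k$ such voters, and $T$ is a $t$-relaxed certificate, a contradiction. The lower bound is in Appendix~\ref{app:committee}.
\end{proof}

We make no claim about the running time of this algorithm.

\section{Discussion}

For the distortion and fairness objectives studied here, a small concession in quality lets an online algorithm come within a factor of the clairvoyant query count that does not depend on $m$. This contrasts with the linear ratio for computing Condorcet winners, and for certifying metric distortion $3$ exactly.

\paragraph{Several objectives at once.} Table~\ref{tab:results} uses six weight rules, counting the uniform one. Running $\credit$ with their average multiplies each ratio by at most six. Thus one sequence of questions serves all the objectives in the table, and the objective can be chosen afterwards.

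\paragraph{Beyond voting.} The lottery cases of Lemma~\ref{lem:weights} never use that all voters receive the same alternative. They apply to lotteries over matchings of $n$ agents to $m\ge n$ objects, the setting of~\cite{HMSS21}. One lets $a$ and $c$ range over matchings, and uses that a uniformly random matching has unit-sum welfare $n/m$. The corresponding query bounds of Theorem~\ref{thm:main} therefore hold for random assignment as well.

\paragraph{What remains open.} Besides the gap for metric lotteries, we leave constant-factor gaps for unit-sum lotteries and unit-range single winners, and we give no lower bound for unit-sum single winners. Our lower bounds concern deterministic query strategies, and randomization may improve on them.

\appendix
\section{Proofs of the Lower Bounds}

All four proofs use one adversary. It fixes an initial transcript $T_0$ and answers from $T_0$ for as long as it can. Any deeper query is answered with a \emph{fresh} alternative, one that is not in $T_0$ and that nobody has revealed before. We take $m$ large enough that fresh alternatives never run out. Let $T$ be the union of $T_0$ and the answers to the first $N$ queries.

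The adversary then picks a set $S$ of voters with $\sum_{v\in S}d_v(T)\le p|T|$, and defines a transcript $T^*$. Voters outside $S$ keep their $T_0$-prefixes. Voters in $S$ have their $T$-prefixes, followed by some \emph{appended} alternatives. Both $T$ and $T^*$ are transcripts of a common instance, on which the algorithm's first $N$ queries are answered as above.

In each construction, $|T_0|$ and the number of appended entries are $o(N)$, so $|T^*|\le(p+o(1))N$. If $T^*$ meets the benchmark's goal and $T$ misses the algorithm's goal, the competitive ratio is therefore at least $1/p-o(1)$.

\subsection{Lower Bound in Theorem~\ref{thm:metricdet}}\label{app:metricdet}

Let $3\le\alpha<\beta$. Choose positive rationals $f<2/(\beta+1)$ and $p<1/2$ with $f+p>2/(\alpha+1)$. We can take $p$ arbitrarily close to $\frac2{\alpha+1}-\frac2{\beta+1}$. Fix a large $n$ for which all group sizes below are integers, and let $N\to\infty$.

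The transcript $T_0$ contains only favorites. Groups $G_1$ and $G_2$ have $fn$ voters each, with favorites $w_1$ and $w_2$. The remaining voters form $G_0$ and have distinct new favorites. No alternative is revealed by more than $fn$ voters in $T$, so $\val(T)>\beta$ by (F1).

Choose $i\in\{1,2\}$ at random. Let $S$ consist of a random $2p$ fraction of $G_{3-i}$ and a random $p$ fraction of $G_0$. Then $|S|=pn$, and each voter lies in $S$ with probability $p$. So some choice has total depth at most $p|T|$, say with $i=1$. Append $w_1$ for every voter in $S$.

We check that $w_1$ has distortion at most $\alpha$ under $T^*$. Let $z\in Z_{w_1}$. If $z$ vanishes at some $a\ne w_2$, then all but at most one of the voters in $G_1\cup S$ have $w_1\succeq_va$. By (F2), the quotient in~\eqref{eq:psi} is at least $f+p-1/n\ge2/(\alpha+1)$.

Suppose instead that $z(w_2)=0$, and let $y$ be the least $z$-value of a favorite in $G_0$. Voters in $G_1\cup(S\cap G_0)$ have $r_v=1$ and $\ell_v=0$. Voters in $S\cap G_2$ have $r_v\ge1-y$ and $\ell_v\le y$. Voters in $G_0\setminus S$ have $r_v\ge y$. Hence
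\[
R\ge f+p(1-2f)+2pf(1-y)+(1-p)(1-2f)y,\qquad L\le1-f-p+2pfy.
\]
These bounds give $L\le\frac{\alpha-1}2R$ at $y=0$, because $f+p>2/(\alpha+1)$. They also give it at $y=1$, where $L\le1-f\le R$ and $\alpha\ge3$. Both bounds are affine in $y$, so the inequality holds for all $y\in[0,1]$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a rational $p\in(0,1)$, and let $g\to\infty$ through multiples of its denominator. Put $n=g^8$, $N=g^{10}$ and $m=g^{12}$. In $T_0$, the voters have distinct favorites, so their prefixes in $T$ are pairwise disjoint.

\emph{The algorithm's value is at least $(1-o(1))n$.} Given a lottery $x$, some alternative $a$ that nobody has revealed has $x(a)\le1/(m-N)=o(1/n)$. Hence $\sum_vx(U_v(a))\le1+o(1)$. For proportional fairness, the claim follows from the inequality of arithmetic and harmonic means. For unit-range utilities, take $u_v=\mathbf 1_{U_v(a)}$.

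For unit-sum utilities, all but at most $g^7$ voters have depth less than $g^3$. Each of these puts utility $g^{-3}$ on every member of $U_v(a)$. Every voter then spreads her remaining utility evenly over $A$. This gives
\[
\SW(a,u)\ge(n-g^7)g^{-3},\qquad\SW(x,u)\le(1+o(1))g^{-3}+n/m=(1+o(1))g^{-3}.
\]

\emph{The benchmark.} Let $S$ be the $pn$ voters of least depth. Let $X$ be the set of favorites of the other $h=(1-p)n$ voters. Append $g$ members of $X$ for each voter in $S$, dealing them out cyclically. This adds $o(N)$ entries, and each alternative is revealed by $O(g)$ voters in $T^*$. Let $x_X$ and $x_A$ be the uniform lotteries on $X$ and on $A$.

For utilitarian distortion, fix $a$. Every voter has $c\succeq_va$ for some $c\in X$, except possibly one voter of $S$ who revealed $a$ in $T$. In both utility classes, $u_v(a)\le1$ and $\SW(x_A,u)\ge n/m$. So
\[
\SW(a,u)\le h\,\SW(x_X,u)+1\le h\,\SW(x_X,u)+(m/n)\,\SW(x_A,u).
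\]
The corresponding mixture of $x_X$ and $x_A$ has distortion at most $h+m/n=(1-p+o(1))n$.

For a unit-range single winner, append instead one common $w\in X$ for all voters in $S$. Then $M(w)\le h$ and $\plu(w)=1$, so $w$ has distortion at most $h+1$.

For proportional fairness, use the cyclic construction. Mix $x_X$, with weight $1-1/g$, and the uniform lottery on all $n$ favorites, with weight $1/g$. Fix $a$, and consider the terms $1/x(U_v(a))$. Each voter outside $S$ contributes at most $h/(1-1/g)$. Each voter in $S$ who has not revealed $a$ contributes at most $h/(g-1)$. Each of the remaining $O(g)$ voters contributes at most $gn$. Thus $F_a(x)\le((1-p)^2+o(1))n$.

Take the target $\alpha$ to be the relevant upper bound, which depends only on $p$ and $g$. For large $g$, the transcript $T$ misses $\sigma\alpha$ whenever $p>1-1/\sigma$ in the utilitarian cases, and whenever $p>1-1/\sqrt\sigma$ for proportional fairness. Letting $p$ decrease to these thresholds proves the theorem. \qed

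\subsection{Lower Bound in Theorem~\ref{thm:metriclot}}\label{app:metriclot}

For $\sigma\ge3/2$ the claimed bound is at most $1$, and it holds on a unanimous instance. Otherwise fix a rational $p$ with $3(1-1/\sigma)<p<1$. Let $n\to\infty$ with $pn$ even, and put $N=n^3$ and $m=n^4$. Again $T_0$ consists of distinct favorites.

Given $x$, take an alternative $a$ that nobody has revealed, with $x(a)=o(1)$. Let $z$ be $0$ at $a$ and $1$ elsewhere. Then $R(z)=1$, and $L(c,z)\ge1-1/n$ for all $c\ne a$. So $\val(T)\ge3-o(1)$.

Let $S$ be the $pn$ voters of least depth. For each of them, append all the other voters' favorites. Half of $S$ use one fixed order, and the other half use its reverse. For any favorite $c$ and any alternative $a$, at least $pn/2-1$ voters now have $c\succeq_va$. Taking $a$ to be a zero of a grounded $z$ gives $L(c,z)\le(1-p/2+1/n)z(c)$. By~\eqref{eq:rd} and Lemma~\ref{lem:biased}, random dictatorship has distortion at most $3-p+2/n$ under $T^*$. Since $\sigma(3-p)<3$, the ratio is at least $1/p$. \qed

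\subsection{Lower Bound in Theorem~\ref{thm:committee}}\label{app:committee}

A unanimous instance gives the bound $1$. Let $J$ be the largest integer less than $tk^{1/t}/(4e)$. It suffices to prove a bound of $J/t$ when $J>t$. Note that
\begin{equation}\label{eq:J}
(t+1)^2\binom Jt\le(4eJ/t)^t<k.
\end{equation}

Take disjoint sets $W_1,\dots,W_J$ of $k$ alternatives each. For every $t$-element set $P\subseteq\{1,\dots,J\}$ and every choice of one member from each $W_j$ with $j\notin P$, create $q$ voters whose $T_0$-prefix lists the chosen members. Fix a large $q$, and let $N\to\infty$.

\emph{The benchmark.} Let $S_j$ be the set of voters with $j\in P$. Each voter lies in $t$ of these $J$ sets, so some $S_j$ has total depth at most $(t/J)|T|$. Append a member of $W_j$ for each of its voters. In $T^*$, everyone has revealed a member of $W_j$. So a voter may oppose $W_j$ in favor of $a$ only if $a\notin W_j$ and she has revealed $a$. Such voters form at most a $(1-t/J)/k$ fraction if $a$ lies in another $W_i$, and at most a $1/n$ fraction otherwise. Hence $T^*$ is a certificate.

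\emph{The algorithm.} Let $|W|\le tk$ and $f_j=|W\cap W_j|/k$, so that $\sum_jf_j\le t$. Let $\xi_j$ be independent Bernoulli variables with means $f_j$. The fraction of voters whose $T_0$-prefix avoids $W$ is
\[
\binom Jt^{-1}\sum_{|P|=t}\ \prod_{j\notin P}(1-f_j)\ \ge\ \binom Jt^{-1}\Pr\Bigl[\sum_j\xi_j\le t\Bigr]\ \ge\ \frac1{(t+1)\binom Jt}\ >\ \frac{t+1}k.
\]
The three inequalities are the union bound, Markov's inequality and~\eqref{eq:J}. Fresh members of $W$ have been revealed by at most $tk$ voters, a negligible fraction for large $q$. All the other voters counted above may oppose $W$ in favor of an alternative outside $W$ that nobody has revealed. So $T$ is not a $t$-relaxed certificate, and the ratio is at least $J/t$. \qed

\end{document}
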